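# Transfinite Termination of SMO Algorithm and Decomposition Methods for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sequential minimal optimization (SMO) algorithm stops after finitely many iterations whenever its tolerance $\tau$ is positive. With $\tau=0$ it may run forever and approach a point that is not optimal. We ask what happens if it is restarted from its limit as often as necessary, with iterations counted by ordinal numbers. We prove that, for every Mercer kernel and every choice of violating pairs, all these limits exist and the process stops at an exact optimum. For $l$ samples, the leading term of the worst-case running time is $\omega^{l-2}\cdot N_l$, where $N_l=((1+o(1))\,l/(e\ln l))^l$. For positive definite kernel matrices we also determine the exponent of $\omega$ for working sets of size $q$. It is $l-q$ when $\tau=0$. A small positive tolerance, which makes SMO finite, lowers the exponent by exactly one for $q=3$ and $l\ge6$, and does not lower it for $q\ge4$.

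**Index Terms**—Support vector machines (SVMs), sequential minimal optimization (SMO) algorithm, decomposition method, termination, ordinal running time

## I. INTRODUCTION

Training a support vector machine (SVM) on $l$ samples amounts to solving a convex quadratic programming problem in $l$ variables. A decomposition method optimizes $q$ of them at a time, and sequential minimal optimization (SMO) algorithm [1], [2] is the case $q=2$. In its general form, SMO may update any pair of variables that violates the optimality condition by more than a tolerance $\tau$.

Termination of this algorithm for every $\tau>0$ is due to Keerthi and Gilbert [3] and to Takahashi and Nishi [4], who closed a gap in the original argument. The proof in [4] supposes that an execution is endless, passes to its limit and finds a contradiction. For $\tau=0$, endless executions exist, and their limits need not be optimal. Other convergence results avoid this by asking more of the method. They tie the selected violation to the largest one [5], [6], or introduce a second tolerance on the distance to the bounds [7].

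This paper asks what remains of the theorem of [4] without such requirements. If the algorithm is restarted from its limit, then from the limit of these limits, and so on, must it stop, and how long can it take? The closest earlier work that we know is by Backman and Huynh [8], from whom we take the idea of an ordinal running time. They showed that the Ford–Fulkerson algorithm on $m$ arcs takes time $\omega^{\Theta(m)}$ in the worst case. For SMO we obtain the exact exponent and the growth rate of the leading coefficient. We also obtain the exponents for larger working sets, whose convergence analysis was proposed as a future problem in [4]. We first recall the dual problem. We then prove that the limits exist and bound the running time. Finally we construct executions that match the bounds.

## II. SVM DUAL PROBLEM AND VIOLATING PAIRS

Let $y_1,\dots,y_l\in\{1,-1\}$ be the labels and let $C>0$. The kernel is assumed to satisfy Mercer's condition. Its values on the samples are then the inner products of vectors $\phi_1,\dots,\phi_l$ in a finite-dimensional Euclidean space. We write $\beta_i=y_i\alpha_i$ and $w(\alpha)=\sum_i\beta_i\phi_i$.

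*Problem 1:* Minimize
$$W(\alpha)=\tfrac12\|w(\alpha)\|^2-\sum_{i=1}^l\alpha_i$$
subject to $\sum_i\beta_i=0$ and $0\le\alpha_i\le C$ for all $i$.

The derivative of $W$ with respect to $\beta_i$ is $F_i(\alpha)=\langle w(\alpha),\phi_i\rangle-y_i$, and
$$W(\alpha')=W(\alpha)+\sum_iF_i(\alpha)(\beta_i'-\beta_i)+\tfrac12\|w(\alpha')-w(\alpha)\|^2.\tag{1}$$

An index $i$ is *empty* if $\beta_i$ has its least allowed value, *full* if $\beta_i$ has its greatest allowed value, and *free* otherwise. A *transfer* of size $t$ from $j$ to $i$ lowers $\beta_j$ and raises $\beta_i$ by $t$. For $\tau\ge0$, the pair $(i,j)$ is *$\tau$-violating* if
$$i\text{ is not full},\qquad j\text{ is not empty},\qquad F_j-F_i>\tau .$$
We call $j$ its *source*, $i$ its *target* and $F_j-F_i$ its *gap*. A feasible point is optimal exactly when it has no $0$-violating pair [2]. The same criterion applies to a subproblem, using the pairs inside its working set.

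*Remark 1:* Three transformations will be useful.

- Reversing all labels leaves Problem 1 unchanged, exchanges empty with full, and reverses the sign of every $F_i$.
- Replacing $\phi_i$ by $\phi_i/\sqrt{s}$ and $C$ by $sC$ multiplies all iterates by $s$. Examples with $C=2$ therefore give examples for every $C$.
- Appending a common coordinate $1$ to all $\phi_i$ changes neither $W$ nor $F_i$ on the feasible set. If the $\phi_i$ are affinely independent, it makes the kernel matrix positive definite.

## III. TERMINATION OF TRANSFINITE EXECUTIONS

Let $2\le q<l$ and $\tau\ge0$. When $q\ge3$ we assume that the kernel matrix is positive definite. No such assumption is made for SMO. Time is indexed by ordinals, and $\omega$ is the first infinite ordinal.

*Algorithm 1:* Set $\alpha(0)=0$ and proceed as follows.

1) If $\alpha(\xi)$ has no $\tau$-violating pair, stop. The *length* of the execution is $\xi$.
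2) Otherwise choose a $\tau$-violating pair and a set $B$ of $q$ indices containing it. Let $\alpha(\xi+1)$ solve Problem 1 with the variables outside $B$ held at their current values.
3) At a limit ordinal $\lambda$, set $\alpha(\lambda)=\lim_{\xi\uparrow\lambda}\alpha(\xi)$.

The solution in Step 2) is unique. For $q=2$, this is because $W$ is a nonconstant convex quadratic function on the feasible segment. Every step lowers $W$ strictly. We say that something happens *cofinally* before $\lambda$ if it happens between $\xi$ and $\lambda$ for every $\xi<\lambda$.

Our first task is to justify Step 3).

*Lemma 1:* A step is a sum of transfers, of sizes $t_{ij}>0$, whose gaps $g_{ij}=F_j-F_i$ after the step are nonnegative. The decrease $\Delta W$ of the objective and the change $\Delta w$ of $w$ satisfy
$$\Delta W=\sum t_{ij}g_{ij}+\tfrac12\|\Delta w\|^2 .\tag{2}$$

*Proof:* Decompose the step into transfers from indices $j$ whose $\beta_j$ falls to indices $i$ whose $\beta_i$ rises. After the step, $j$ is not full and $i$ is not empty. Optimality of the subproblem gives $g_{ij}\ge0$. Equation (2) is (1) expanded at the new point. ■

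In [3] and [4], convergence follows from an inequality $\Delta W\ge\mathrm{const}\cdot\tau\|\Delta\alpha\|$, which says nothing for $\tau=0$. To replace it we use the following case of a theorem of Güntürk and Thao [9].

*Given finitely many linear subspaces of a Euclidean space, there is a constant $M$ such that $\sum_n\|x_{n+1}-x_n\|\le M\|x_0\|$ whenever each $x_{n+1}$ is the orthogonal projection of $x_n$ onto one of them.*

*Lemma 2:* The limit in Step 3) always exists.

*Proof:* Suppose that the execution is defined before $\lambda$. By compactness, $\alpha(\xi)$ has a cluster point $z$ as $\xi\uparrow\lambda$, and $W(\alpha(\xi))$ decreases to $W(z)$. Put $x=w(\alpha)-w(z)$ and $g^*_{ij}=F_j(z)-F_i(z)$. Choose $\delta>0$ such that every nonzero $|g^*_{ij}|$ is at least $\delta$. Choose $\varepsilon>0$ such that all gaps are within $\delta/2$ of their values at $z$ when $\|x\|\le2\varepsilon$. By (1),
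$$V:=W-W(z)+\tfrac12\|x\|^2=2\bigl(W-W(z)\bigr)-\sum_iF_i(z)\bigl(\beta_i-\beta_i(z)\bigr).$$

Consider a step that starts with $V\le\varepsilon^2/2$. Then $\|x\|\le\varepsilon$, and (2) gives $\|\Delta w\|\le\varepsilon$. Each of its transfers therefore has either $g^*_{ij}=0$ or $\delta\le g^*_{ij}\le2g_{ij}$. Hence $V$ falls by
$$2\Delta W-\sum t_{ij}g^*_{ij}\ge0 .$$
By transfinite induction, $V$ is nonincreasing from some time $\xi_0$ on. It has $0$ as a cluster value, so $x\to0$. This proves the lemma for positive definite kernel matrices.

Now let $q=2$. Consider the hyperplanes $(\phi_i-\phi_j)^\perp$ with $\phi_i\ne\phi_j$. Let $\Psi(x)$ be the supremum of the total lengths of finite sequences of projections onto them, starting from $x$. It is a supremum of seminorms and is at most $M\|x\|$, so it is a continuous seminorm. For each of the projections $P$ we have $\Psi(x)\ge\|x-Px\|+\Psi(Px)$. Convexity then gives
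$$\Psi(x')\le\Psi(x)-\|x'-x\|\qquad\text{for }x'\in[x,Px].\tag{3}$$

A step after $\xi_0$ is a single transfer, say of size $t$ from $j$ to $i$. There are two cases.

- If $g^*_{ij}=0$, its gap is $\langle x,\phi_j-\phi_i\rangle$. This is positive before the step and nonnegative after it. Thus $\phi_i\ne\phi_j$, and by (3), $\Psi$ falls by at least $t\|\phi_i-\phi_j\|$.
- If $g^*_{ij}\ne0$, then $t\le2\Delta W/\delta$, and $\Psi$ rises by at most $Mt\|\phi_i-\phi_j\|$.

There are therefore positive constants $M_1,M_2$ such that $\Phi=M_1\Psi+M_2W$ falls by at least $t$ in both cases. Transfinite induction gives
$$\|\alpha(\xi')-\alpha(\xi)\|_\infty\le\Phi(\xi)-\Phi(\xi')\qquad(\xi_0\le\xi\le\xi'<\lambda).$$
Since $\Phi$ is bounded below, $\alpha(\xi)$ satisfies the Cauchy criterion. ■

We next show that every passage to a limit costs a dimension. A similar principle appears in Bournez's analysis of systems with piecewise constant derivatives [10].

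On the $(l-1)$-dimensional space $\sum_i\beta_i=0$, let $\mathcal H$ be the family of affine functions $\alpha_i$, $\alpha_i-C$ and $F_i-F_j$. Let $A(\alpha)$ be the common zero set of those members of $\mathcal H$ that vanish at $\alpha$.

*Lemma 3:* Let $\nu\ge0$ be an integer. If an execution reaches a positive multiple $\xi$ of $\omega^\nu$, then $\dim A(\alpha(\xi))\le l-q-\nu$.

*Proof:* First let $\alpha$ be the result of a step with working set $B$. Suppose that a nonzero direction supported on $B$ is parallel to $A(\alpha)$. It moves only free members of $B$. Their values $F_i$ are equal at $\alpha$ and remain equal along this direction. Thus $W$ is constant on a feasible segment of the subproblem, contrary to uniqueness. The directions supported on $B$ form a space of dimension $q-1$, so $\dim A(\alpha)\le l-q$.

Next let $\lambda$ be a limit ordinal and $z=\alpha(\lambda)$. For all sufficiently large $\xi<\lambda$, each member of $\mathcal H$ that is nonzero at $z$ has the same sign at $\alpha(\xi)$. Hence $A(z)\subseteq A(\alpha(\xi))$. If equality holds, then all members of $\mathcal H$ have the same signs at the two points, so the pair chosen at time $\xi$ is $0$-violating at $z$. For such a pair, a transfer of fixed size is feasible throughout a neighborhood of $z$ and lowers $W$ there by at least a fixed amount. This cannot happen cofinally, because $W$ converges. Therefore
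$$\dim A(z)<\dim A(\alpha(\xi))$$
for all sufficiently large $\xi<\lambda$.

These two facts prove the case $\nu=0$. Induction gives the rest, since multiples of $\omega^{\nu-1}$ occur cofinally before each positive multiple of $\omega^\nu$. ■

For $q=3$ and $\tau>0$ one more dimension is lost. The proof counts the variables at their bounds and follows how they leave them, in the manner of [3] and [4].

Let $\tau>0$. A step *fixes* the source of its chosen pair if that index becomes empty, and fixes the target if it becomes full. It *releases* an index that it moves from a bound to a free value. Let $b(\xi)$ be the number of indices at a bound at time $\xi$.

Given a limit time $\lambda$, put $z=\alpha(\lambda)$. Let $Z^-$ and $Z^+$ be the sets of empty and full indices at $z$, and let $Z=Z^-\cup Z^+$. A member of $Z$ is *loose* at the times when it is free. Index $j$ is *higher* than $i$ if $F_j(z)>F_i(z)$. At all sufficiently large times before $\lambda$, which we call *late*, the following hold:

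- An index can be at a bound only if it is at that bound at $z$.
- Higher indices have larger values of $F$.
- The source of any $\tau$-violating pair is higher than its target.

This has three consequences.

(O1) After a late step, if $j\in B$ is higher than $i\in B$, then $j$ is empty or $i$ is full. This is the optimality of the subproblem.

(O2) Every late step fixes a loose index, by (O1) applied to its chosen pair. In particular, a loose index exists at every late time $\xi$, and $b(\xi)<b(\lambda)$.

(O3) An index that is fixed cofinally is also released cofinally, since it cannot first leave its bound at a limit time. A step that releases it fixes a different index. So at least two indices are fixed cofinally, and all such indices lie in $Z$.

*Lemma 4:* Let $q=3$, $\tau>0$ and $\nu\ge2$. If an execution reaches a positive multiple $\lambda$ of $\omega^\nu$, then $b(\lambda)\ge\nu+2$.

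*Proof:* By (O2) and induction, it suffices to treat $\nu=2$. Limit times occur cofinally before $\lambda$, and by (O2), $b$ jumps up at each of them. As $b\le l$, steps that lower $b$ also occur cofinally.

Such a step fixes one index $v$ and releases the other two members $k,k'$ of $B$. Take a late step of this kind whose indices and roles recur cofinally. By (O1), neither of $k,k'$ is higher than the other. By Remark 1 we may assume that $v$ is the source and $k'$ the target. Then $v,k'\in Z^-$, and $v$ is higher than $k$ and $k'$. Suppose that $Z=\{v,k,k'\}$.

A late step that releases $v$ fixes $k$ or $k'$, and by (O1) the fixed index is full. Hence it fixes $k$. Such steps exist by (O3), so $k\in Z^+$.

A late step that releases $k'$ fixes $v$. Indeed, it fixes $v$ or $k$. If it fixes $k$, then $k$ is its target. Its source is then higher than $k'$ and becomes empty by (O1), so the source is $v$.

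Now take a limit time $\mu<\lambda$ preceded by late times. By (O3) applied to $\mu$, one of $v,k'$ is fixed cofinally before $\mu$. By (O3) and the last two paragraphs, both $v$ and $k$ are. Thus $k'$ is the only loose index at time $\mu$, and the next step fixes it as a source. The target is lower than $k'$, so it lies outside $Z$ and stays free. By (O1), all members of $B\cap Z$ are empty after the step. No index is then loose, contrary to (O2). Hence $|Z|\ge4$. ■

*Lemma 5:* If $q=3$, $\tau>0$ and $l\ge6$, no execution reaches $\omega^{l-3}$.

*Proof:* Suppose that $\lambda=\omega^{l-3}$ is reached. A feasible point cannot have exactly one free index, because $\sum_i\beta_i=0$ and all bounds are multiples of $C$. Lemma 4 therefore shows that $Z$ contains every index. With (O2), it also shows that exactly two indices are loose at each late multiple $\mu$ of $\omega^{l-4}$. Their deviations $\beta_k-\beta_k(z)$ sum to zero, so one lies in $Z^-$ and one in $Z^+$.

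By Remark 1 we may assume that, for cofinally many such $\mu$, the step at $\mu$ fixes the same source $j\in Z^-$. Put
$$D=\sum_{k:\,F_k(z)\ge F_j(z)}\bigl(\beta_k-\beta_k(z)\bigr).$$
By Lemma 1, no late transfer goes from a lower to a higher index. Thus $D$ is nonincreasing at late times. It tends to $0$, so $D\ge0$.

At one of these times $\mu$, let $t=\beta_j-\beta_j(z)>0$. Then $D\le t$. The target of the step cannot become full. If it did, it would be the other loose index, and at most one index would be free at time $\mu+1$, contrary to (O2) and the first paragraph. By (O1), every member of $B$ that is counted in $D$ therefore ends empty. So $D$ falls by at least $t$ and becomes $0$. At the next such time it becomes negative, a contradiction. ■

We can now prove termination. Define
$$U_l=\sum_{k=1}^l\binom lk k^{\,l-k}\binom{2l}{k-1}.$$

*Theorem 1:* Every execution of Algorithm 1 stops, and its length is less than $\omega^{l-q}\cdot(U_l+1)$. If $\tau=0$, its last point is an optimal solution of Problem 1. If $q=3$, $\tau>0$ and $l\ge6$, its length is less than $\omega^{l-3}$.

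*Proof:* By Lemma 3, the iterate at a positive multiple of $\omega^{l-q}$ is the unique common zero of $l-1$ independent members of $\mathcal H$. The equations $F_i=F_j$ among them form a forest on the indices. If the forest has $k$ components, the other $k-1$ equations are bound equations. The point is determined by these bound equations and the partition into components.

There are at most $\binom lk k^{l-k}$ partitions into $k$ parts, so there are at most $U_l$ such points. None is visited twice, since $W$ decreases strictly. This gives the first bound. The remaining statements follow from the stopping condition and Lemma 5. ■

## IV. WORST-CASE EXECUTIONS

All examples use the linear kernel and $C=2$. Vectors $e$ with different subscripts are orthonormal. In each of the two main constructions the samples are affinely independent, so Remark 1 makes the kernel matrix positive definite.

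We begin with SMO and $\tau=0$. Let $n,p\ge0$ be integers, and put
$$m=n+p,\qquad N=(n+1)^p,\qquad h=\frac1{(np+n+1)(N+1)}.$$
Let $c_k=1$ for $1\le k\le n$, and $c_k=(n+1)^{k-n-1}/h$ for $n<k\le m$.

There are $l=m+3$ samples, indexed by $0,1,\dots,m,f,r$. Only $r$ has label $-1$. The samples are
$$\phi_0=0,\qquad\phi_r=-e_0,\qquad\phi_f=e_0+\sum_{k=1}^mc_ke_k+\Lambda e_f,$$
$$\phi_k=e_k+khe_0\quad(1\le k\le n),\qquad\phi_k=e_k\quad(n<k\le m),$$
where $\Lambda>0$ is chosen below. Each of the indices $1,\dots,m$ will add one level of nested limits. The last $p$ of them will also hold the digits of a counter in base $n+1$.

A *state* is a feasible point with $\alpha_f=0$. We describe it by $x=(\alpha_0,\dots,\alpha_m)$, so that $\alpha_r=|x|:=\sum_kx_k$. With $Y=|x|+h\sum_{k=1}^nkx_k$, we have
$$F_0=-1,\qquad F_r=1-Y,\qquad F_f=-1+Y+\sum_{k=1}^mc_kx_k,$$
$$F_k=-1+x_k+khY\quad(1\le k\le n),\qquad F_k=-1+x_k\quad(n<k\le m).$$
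In every state,
$$F_0\le F_k\le F_f\qquad(0\le k\le m).\tag{4}$$
Moreover,
$$G(x):=F_r-F_f=2-\sum_{k=0}^m\gamma_kx_k$$
with constants $\gamma_k>\gamma_0=2$ for $k\ge1$. Choose $\Lambda$ so large that $\eta:=\|\phi_r-\phi_f\|^2>\sum_k\gamma_k$.

A state is *balanced* if $G=0$, which implies $|x|\le1$. In what follows, $\alpha_r$ never decreases and each run ends at a balanced state. So no variable reaches $C$.

SMO can perform the following moves.

(M1) *If $G>0$, add $G/\eta$ to any one $x_k$.* The step from $r$ to $f$ has size $G/\eta$. The step from $f$ to $k$ then empties $f$, because its gap decreases strictly along the transfer and is still nonnegative at the end, by (4).

(M2) *Move all of $x_k$ to $x_0$, for any $k\ge1$.* This follows from (4) in the same way.

(M3) *If $x_1=\dots=x_n=0$, $1\le j\le n<k$ and $x_k>jh|x|$, move the excess $x_k-jh|x|$ to $x_0$.* The step from $k$ to $j$ moves the fraction $1/(2+j^2h^2)$ of the excess, and (M2) passes it on to $x_0$. Repeat this $\omega$ times.

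Fix digits $\sigma_k\in\{0,\dots,n\}$ for $n<k\le m$, and put $\sigma_k=0$ for $1\le k\le n$. For $0\le j\le m$, let $X_j$ be the set of balanced states with
$$x_k=\sigma_kh|x|\qquad(1\le k\le j).$$
Write $x\prec_jx'$ if $x\le x'$ componentwise, with strict inequality for $k=0$ and for each $1\le k\le j$ with $\sigma_k>0$.

*Lemma 6:* If $x'\in X_j$ and $x\prec_jx'$, then SMO with $\tau=0$ can pass from $x$ to $x'$ in a run of length at least $\omega^{j+1}$.

*Proof:* Let $j=0$. We have $G(x)=\sum_k\gamma_k(x_k'-x_k)>0$, so the largest difference $x_k'-x_k$ exceeds $G(x)/\eta$. Apply (M1) to this $k$. The new state is still at most $x'$ and differs from it. The value of $G$ is multiplied by $1-\gamma_k/\eta$. Repeating the move gives a run of length $\omega$ with limit $x'$.

Let $j\ge1$, and assume the lemma for $j-1$. Put
$$\kappa=\frac{\gamma_j-\gamma_0}{\gamma_0+h\sum_{k=1}^j(\gamma_k-\gamma_0)\sigma_k}>0 .$$
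For small $\delta>0$, define a state $x^\delta$ by $|x^\delta|=|x'|-\kappa\delta$ and
$$x^\delta_k=\sigma_kh|x^\delta|\quad(1\le k<j),\qquad x^\delta_j=\sigma_jh|x^\delta|+\delta,\qquad x^\delta_k=x'_k\quad(k>j).$$
The choice of $\kappa$ makes $x^\delta$ balanced, so $x^\delta\in X_{j-1}$. For sufficiently small $\delta$ we have $x\prec_{j-1}x^\delta$. The induction hypothesis takes us to $x^\delta$ in time at least $\omega^j$.

Now move the amount $\delta$ from coordinate $j$ to coordinate $0$. If $\sigma_j=0$, use (M2). Otherwise $j>n$, coordinates $1,\dots,n$ vanish, and (M3) applies. The resulting state $\hat x$ agrees with $x'$ in the coordinates $k>j$, and
$$x_k'-\hat x_k=\sigma_kh\kappa\delta\quad(1\le k\le j),\qquad x_0'-\hat x_0=\kappa\delta\Bigl(1-h\sum_{k=1}^j\sigma_k\Bigr)>0 .$$
Thus $\hat x\prec_jx'$, and the procedure can be repeated. Repeat it $\omega$ times with $\delta\to0$. The total length is at least $\omega^{j+1}$. The limit exists by Lemma 2, and it equals $x'$ because $x^\delta\to x'$. ■

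*Lemma 7:* This problem has an SMO execution with $\tau=0$ of length at least $\omega^{l-2}\cdot N$.

*Proof:* As the digits vary, $S=h\sum_kc_k\sigma_k$ takes each value $0,\dots,N-1$ once. For given digits, $X_m$ consists of a single state $z^S$, and $|z^S|=2/(2+S)$. Lemma 6 takes us from $0$ to $z^{N-1}$ in time at least $\omega^{m+1}=\omega^{l-2}$.

At $z^S$ with $S\ge1$, use (M2) to collect everything in coordinate $0$. Since $hnp<1/(N+1)\le1/(2+S)$,
$$\frac2{2+S}<\frac2{1+S}(1-hnp)\le z^{S-1}_0 .$$
Lemma 6, with the digits of $S-1$, therefore takes us to $z^{S-1}$, again in time at least $\omega^{l-2}$. There are $N$ such runs in all. ■

*Remark 2:* The exponent $l-2$ occurs even for samples on a line. For $m\ge1$ and $n=0$, take instead $\phi_r=-1$, $\phi_k=k/m$ for $0\le k\le m$, and $\phi_f=2m+1$. Then (4) holds, $\gamma_k=(2m+2)(1+k/m)$, and $\eta=(2m+2)^2>\sum_k\gamma_k$. Lemma 6 holds with the same proof, which now needs only (M1) and (M2).

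We turn to positive tolerances.

*Lemma 8:* Let $0<\tau<1/2$. For $4\le q<l$, some problem has an execution of length at least $\omega^{l-q}$. For $q=3$ and $l\ge5$, some problem has an execution of length at least $\omega^{l-4}$.

*Proof:* Take negative samples $r,u$ and positive samples $s,0,\dots,m$, with
$$\phi_s=0,\qquad\phi_r=-e_*,\qquad\phi_u=-2e_*-e_u,\qquad\phi_k=\theta_ke_*+e_k .$$

- If $q\ge4$, let all $\theta_k=1$. Add $q-3$ positive *padding* samples $3e_*+e_d$, each with its own $e_d$. Then $m+1=l-q$.
- If $q=3$, add a positive sample $m+1$ of the same form as $\phi_k$. Let $\theta_0=1$ and $\theta_k=1/2$ for $k\ge1$. Then $m+1=l-4$.

The padding variables will stay at zero. With $Y=\alpha_r+2\alpha_u+\sum_k\theta_k\alpha_k$, we have
$$F_s=-1,\qquad F_r=1-Y,\qquad F_u=1-2Y-\alpha_u,\qquad F_k=-1+\theta_kY+\alpha_k .$$
We shall always have $Y\le1$, so no variable reaches $C$. Three kinds of steps are used, and primes denote values after a step. In each case, the stated relations among the $F'_i$ verify optimality of the subproblem.

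*Step* $\mathrm P(K)$ has working set $\{r,u\}\cup K$, where $K\ne\emptyset$, and $\theta_k=1$, $\alpha_k=0$ for $k\in K$. It is used at $\alpha=0$, where a gap is $2$, or when $\alpha_u=2(1-Y)>0$, where the pair $(u,r)$ has gap $2-Y>1$. Its result is $\alpha_u'=0$ and
$$\alpha_k'=\frac{2(1-Y+\alpha_u)}{1+4|K|}=2(1-Y')\in(0,2/5]\qquad(k\in K).$$
Here $F_r'=F_k'\ge F_u'$, and $u$ is full. Note that $Y'\ge4/5$.

*Step* $\mathrm S(j)$, for $q=3$ only, has working set $\{0,j,m+1\}$. It is used just after $\mathrm P(\{0\})$, when $\alpha_j=\alpha_{m+1}=0$. Write $t=\alpha_0\le2/5$. The pair $(j,0)$ has gap $1/2+3t/4$. The result is
$$\alpha_0'=0,\qquad\alpha_j'=\alpha_{m+1}'=t/2,\qquad Y'=1-t .$$
Here $F_j'=F_{m+1}'=-1/2\le-t=F_0'$.

*Step* $\mathrm D(k)$ has working set $\{k,u,s\}$. It is used when $\alpha_u=0$ and $\alpha_k>0$, either just after $\mathrm P$ or $\mathrm S$ has made $\alpha_k$ positive, or when $Y=1$. In each case the pair $(s,k)$ has gap at least $1/2$. The result is $\alpha_k'=0$ and
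$$\alpha_u'=\tfrac25(1-Y+\theta_k\alpha_k)=2(1-Y')>0 .$$
Here $F_u'=F_s'\le F_k'$.

For $q\ge4$, padding indices bring each working set to size $q$. They are empty and have $F'_d=-1+3Y'$. This is at least $F_r'$ after $\mathrm P$ and at least $F_s'$ after $\mathrm D$, so they do not change the solutions.

Call a point *$j$-ready* if $\alpha_u=2(1-Y)>0$ and $\alpha_0=\dots=\alpha_j=0$, with $\alpha_{m+1}=0$ as well if $q=3$. We claim that from a $j$-ready point there is a run of length at least $\omega^{j+1}$ that ends with
$$\alpha_u=\alpha_0=\dots=\alpha_j=0,\qquad Y=1,\tag{5}$$
and with the original values of $\alpha_k$ for $k>j$.

For $j=0$, repeat the cycle $\mathrm P(\{0\}),\mathrm D(0)$. For $j\ge1$, repeat the following cycle.

1) Perform $\mathrm P(\{0,j\}),\mathrm D(0)$ if $q\ge4$, or $\mathrm P(\{0\}),\mathrm S(j),\mathrm D(m+1)$ if $q=3$. The point is now $(j-1)$-ready, with $\alpha_j>0$.
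2) Perform the run for $j-1$.
3) Perform $\mathrm D(j)$.

Every cycle passes through a point with $\alpha_u=0$. It ends at a $j$-ready point with the original values of $\alpha_k$ for $k>j$. The limit after $\omega$ cycles exists by Lemma 2 and inherits all these equalities. This gives (5) and proves the claim by induction.

Finally, $\mathrm P(\{0\}),\mathrm D(0)$ lead from $\alpha=0$ to an $m$-ready point. So there is an execution of length at least $\omega^{m+1}$. ■

Let $E(l,q,\tau)$ be the largest integer $\nu$ such that some execution of Algorithm 1 on $l$ samples has length at least $\omega^\nu$. Let $N_l$ be the largest integer such that some SMO execution with $\tau=0$ has length at least $\omega^{l-2}\cdot N_l$.

**TABLE I**
THE EXPONENT $E(l,q,\tau)$ FOR $2\le q<l$

| | $q=2$ | $q=3$ | $q\ge4$ |
|---|---|---|---|
| $\tau=0$ | $l-2$ | $l-3$ | $l-q$ |
| $0<\tau<1/2$ | $0$, by [4] | $l-4$, for $l\ge6$ | $l-q$ |

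*Theorem 2:* The exponent $E(l,q,\tau)$ is as given in Table I. Moreover, as $l\to\infty$,
$$N_l=\left((1+o(1))\frac{l}{e\ln l}\right)^{l}.$$

*Proof:* The entry $0$ is the theorem of [4]. The other upper bounds are in Theorem 1. Lemmas 7 and 8 give the lower bounds, except for $\tau=0$ and $q\ge3$.

For that case, take the problem of Lemma 7 with $l-q+2$ samples. Add $q-2$ positive samples $\phi_f+e_d$, each with a new vector $e_d$, and include them in every working set. While they are empty they have $F_d=F_f$. After each step of the original execution, both updated indices have $F_i\le F_f$, by (4) or because $F_r=F_f$. The same points therefore solve the enlarged subproblems, and the length is at least $\omega^{l-q}$.

It remains to estimate $N_l$. Lemma 7 with $n=k-1$ and Theorem 1 give
$$\max_{1\le k\le l-2}k^{\,l-k-2}\le N_l\le U_l .$$
Taking $k=\lceil l/\ln l\rceil$ proves the lower estimate.

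In $U_l$, a term with $k\le l/\ln^2l$ is at most $(8l/\ln^2l)^l$. For larger $k$, put $a=k\ln l/l$. Uniformly in this range, $\ln k=(1-o(1))\ln l$, and
$$\binom lk\binom{2l}{k-1}\le(4l/k)^{2k}\le(4\ln^2l)^{2k}.$$
The $l$-th root of the term is therefore at most
$$\frac l{\ln l}\,a\,e^{-(1-o(1))a}\le(1+o(1))\frac l{e\ln l}.$$
There are only $l$ terms, so the upper estimate follows. ■

## V. CONCLUSION

SMO algorithm terminates without a tolerance if it may continue from its limits. It then reaches an exact optimum for every Mercer kernel, but it can require limits nested to depth $l-2$, even for one-dimensional data. Table I also shows how special the finite termination theorem of [3] and [4] is. A small positive tolerance removes all levels of nesting for $q=2$, one level for $q=3$ and $l\ge6$, and none for $q\ge4$.

The long executions use deliberately chosen working sets and do not describe the maximal violating pair rule. For $q\ge3$, we have not treated singular kernel matrices, and we have proved only the upper bounds when $\tau\ge1/2$. The exact value of $N_l$ also remains open.

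## REFERENCES

[1] J. C. Platt, "Fast training of support vector machines using sequential minimal optimization," in *Advances in Kernel Methods*, B. Schölkopf, C. Burges, and A. Smola, Eds. Cambridge, MA: MIT Press, 1998.

[2] S. S. Keerthi, S. K. Shevade, C. Bhattacharyya, and K. R. K. Murthy, "Improvements to Platt's SMO algorithm for SVM classifier design," *Neural Computation*, vol. 13, pp. 637–649, 2001.

[3] S. S. Keerthi and E. G. Gilbert, "Convergence of a generalized SMO algorithm for SVM classifier design," *Machine Learning*, vol. 46, pp. 351–360, 2002.

[4] N. Takahashi and T. Nishi, "Rigorous proof of termination of SMO algorithm for support vector machines," *IEEE Transactions on Neural Networks*, vol. 16, pp. 774–776, 2005.

[5] C.-J. Lin, "On the convergence of the decomposition method for support vector machines," *IEEE Transactions on Neural Networks*, vol. 12, pp. 1288–1298, 2001.

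[6] P.-H. Chen, R.-E. Fan, and C.-J. Lin, "A study on SMO-type decomposition methods for support vector machines," *IEEE Transactions on Neural Networks*, vol. 17, pp. 893–908, 2006.

[7] N. Takahashi and T. Nishi, "Global convergence of decomposition learning methods for support vector machines," *IEEE Transactions on Neural Networks*, vol. 17, pp. 1362–1369, 2006.

[8] S. Backman and T. Huynh, "Transfinite Ford–Fulkerson on a finite network," *Computability*, vol. 7, pp. 341–347, 2018.

[9] C. S. Güntürk and N. T. Thao, "Unrestricted (random) products of projections in Hilbert space: Regularity, absolute convergence of trajectories and statistics of displacements," *Pure and Applied Functional Analysis*. Available: https://cims.nyu.edu/~gunturk/GunturkThao_PAFA.pdf

[10] O. Bournez, "Achilles and the Tortoise climbing up the hyper-arithmetical hierarchy," *Theoretical Computer Science*, vol. 210, pp. 21–71, 1999.
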